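\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{^{\intercal}}

\title{\bf Misspecified ABC Below the Minimal Tolerance:\\ Thresholds, Rates and Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study accept/reject approximate Bayesian computation (ABC) when the limiting distance between simulated and observed summaries has a positive minimum $\eps^*$. Frazier, Robert and Rousseau proved posterior concentration for tolerances that approach $\eps^*$ from above or lie within $O(n^{-1/2})$ of it, and showed that it can fail for tolerances a fixed distance below. We treat the range in between. For asymptotically linear summaries with tail index $p>2$, and for every norm and prior, we determine up to constants the largest posterior probability that a set can receive. This yields a necessary and sufficient condition for concentration, the exact exponent of the worst-case rate, and the threshold $\eps^*-\sigma\sqrt{(2p-2-D)\log n/n}$, where $D$ is the prior mass exponent and $\sigma$ is explicit. With exponential tails, every tolerance tending to $\eps^*$ gives concentration. With regularly varying tails, the posterior below $\eps^*$ has a Gaussian, a Student or a diffuse limit, and we locate the transitions. All three limits occur at the customary acceptance rate. We also extend the known limit theorem to non-smooth norms, and reduce the tail exponent it requires by half, to its optimal value.
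\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) provides posterior inference for models that can be simulated but whose likelihood cannot be evaluated; see \citet{SFB} for a survey. Given data $\y=(y_1,\dots,y_n)$, a model $\{P_\theta\}$ and a prior $\Pi$ on $\Theta\subset\R^{k_\theta}$, the user selects summaries $\eta(\cdot)\in\R^{k_\eta}$, a norm $\|\cdot\|$ and a tolerance $\eps$, and runs Algorithm \ref{alg}.

\begin{algorithm}
\caption{Accept/reject ABC}\label{alg}
\begin{algorithmic}[1]
\State For $i=1,\dots,N$, draw $\theta^i\sim\Pi$ and then a sample $\z^i$ of size $n$ from $P_{\theta^i}$.
\State Keep those $\theta^i$ for which $\|\eta(\z^i)-\eta(\y)\|\le\eps$.
\end{algorithmic}
\end{algorithm}

When the model is wrong, the limiting distance between $\eta(\z)$ and $\eta(\y)$ may have a positive minimum $\eps^*$, reached at a pseudo-true value $\theta^*$. \citet{FRR}, hereafter FRR, proved that the ABC posterior concentrates on $\theta^*$ if the tolerance decreases to $\eps^*$ slowly enough. They also found its limiting shape when the tolerance is at most $O(n^{-1/2})$ below $\eps^*$.

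Since $\eps^*$ is unknown, the tolerance is set in practice by keeping a fraction $\alpha_n$ of the draws. The theory for correct models calls for $\alpha_n$ of order $n^{-k_\theta/2}$ or smaller \citep{FMRR}. Under misspecification this choice can take the tolerance out of the range covered by FRR, and the outcome then depends on features of the model that play no role in that range.

\medskip
\noindent\textbf{Example 1:} Let $\theta\in\R^6$ have a Gaussian prior. The model generates $z_i=(\theta,0)+X_i\in\R^7$, where the $X_i$ are iid Student vectors with $p$ degrees of freedom and identity covariance. The data are iid with finite variance and mean $(\theta_0,1)$, so the model is wrong about the last coordinate. With the sample mean as summary and the Euclidean norm, $\theta^*=\theta_0$ and $\eps^*=1$. Take $\alpha_n=n^{-k_\theta/2}=n^{-3}$. We will prove the following.
\begin{itemize}
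\item If $p=6$, the posterior of $(3n\log n)^{1/4}(\theta-\theta^*)$ tends to the standard normal law.
\item If $p=4.5$, the posterior of $n^{1/6}(\theta-\theta^*)$ tends to a Student law with three degrees of freedom.
\item If $p=4$, the posterior of $\theta$ tends to a law with a density, and so does not concentrate.
\end{itemize}
All three models meet the tail conditions of FRR.\hfill$\square$
\medskip

Section two gives a two-sided, finite-sample version of the concentration theorem of FRR that is valid on both sides of $\eps^*$. From it we deduce the tolerance at which concentration breaks down. Section three derives the limiting shapes of the posterior. Section four translates these results into acceptance rates and explains Example 1, and Section five concludes. Proofs are collected in the appendix.

\section{Concentration of ABC Under Misspecification}

We write $P_0$ for the law of $\y$ and $|\cdot|$ for the Euclidean norm. The norm $\|\cdot\|$ is arbitrary. For a function $f$ on $\Theta$ we put $f(A)=\int_Af\,d\Pi$. The ABC likelihood and posterior are
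\[
L_n(\theta)=P_\theta\big[\|\eta(\z)-\eta(\y)\|\le\eps\big],\qquad
\Pi_\eps[A|\eta(\y)]=L_n(A)/L_n(\Theta).
\]
The tolerance $\eps=\eps_n$ may depend on $\y$. Limits of quantities that depend on $\y$ are in $P_0$-probability, and $\asymp$ denotes equality up to constant factors.

\subsection{The Minimal Tolerance and Existing Results}

Following \citet{MPRR} and FRR, suppose that $\eta(\y)$ converges to $b_0$ and that $\eta(\z)$ converges under $P_\theta$ to $b(\theta)$. Define
\[
\eps^*=\inf_{\theta\in\Theta}\|b(\theta)-b_0\|,\qquad \Delta(\theta)=\|b(\theta)-b_0\|-\eps^*.
\]
The model is misspecified if $\eps^*>0$. In its polynomial case, Theorem 1 of FRR assumes that
\begin{equation}\label{dev}
P_\theta\big[\|\eta(\z)-b(\theta)\|>u\big]\le\chi(\theta)(v_nu)^{-\kappa},\qquad 0<u\le u_0,
\end{equation}
with $\chi$ integrable, and that $\{\Delta\le t\}$ has prior mass of order at least $t^D$, with $D<\kappa$. The tolerance must exceed $\eps^*$ by the sampling errors of the two summaries plus a margin $u_n$. The conclusion is that the posterior concentrates on $\{\Delta\le\delta_n\}$ whenever
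\begin{equation}\label{old}
\delta_n\gg\max\big\{\eps_n-\eps^*,\ v_n^{-1}u_n^{-D/\kappa}\big\}.
\end{equation}
Their Theorem 2 allows $|\eps_n-\eps^*|=O(v_n^{-1})$ for inner-product norms. Their Proposition 1 gives an example in which concentration fails when $\eps_n\to0$.

Later work extended the concentration theorem to other discrepancies \citep{BJGR,F20,LDA}, again with tolerances above $\eps^*$. \citet{Rid} obtained oracle inequalities with an exponential kernel in place of the acceptance step. The results of \citet{FMRR}, \citet{LF}, \citet{LRRR} and \citet{Ng} concern correct models. We know of no earlier result for $v_n^{-1}\ll\eps^*-\eps_n\ll1$.

A result in this range needs more than \eqref{dev}: the noiseless summary $\eta(\z)=b(\theta)$ satisfies \eqref{dev} and is never accepted there. We therefore work with summaries that behave like averages.

\subsection{Posterior Mass at an Arbitrary Tolerance}

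Fix $p>2$, an integer $m\ge k_\eta$, and continuous maps $b$ and $V$ on $\Theta$, where $V(\theta)$ is a covariance matrix with eigenvalues in $[1/M_0,M_0]$. Fix also $M\ge1$, large enough in terms of $p$, $m$, $M_0$ and the norm. We use the following assumptions.

\medskip
\noindent\textbf{[A0]} $Z_n^0=\sqrt n\{\eta(\y)-b_0\}=O_{P_0}(1)$.

\medskip
\noindent\textbf{[A1]} Under each $P_\theta$ there are iid centred vectors $X_1,\dots,X_n\in\R^m$, with average $\bar X$, and a matrix $J_\theta$ of Euclidean operator norm at most one, such that $\mathrm{Var}(J_\theta X_1)=V(\theta)$,
\[
P_\theta[|X_1|>t]\le Mt^{-p}\quad\text{for all }t>0,
\]
and
\[
P_\theta\Big[|\bar X|\le1/M,\ |\eta(\z)-b(\theta)-J_\theta\bar X|>M\big(|\bar X|^2+n^{-2/3}\big)\Big]\le Mn^{-2p}.
\]

\medskip
We call a measurable family of laws for $\eta(\z)$ a \emph{simulator}, and let $\cS$ be the class of simulators satisfying [A1]. The class contains \emph{plain averages}, $\eta(\z)=b(\theta)+\bar X$, and smooth functions of averages, such as the sample mean and variance in the running example of FRR. The term $n^{-2/3}$ leaves room for the remainder of sample quantiles \citep{Bah}. By Lemma \ref{lem1} in the appendix, every member of $\cS$ satisfies \eqref{dev} with $v_n=\sqrt n$, constant $\chi$, and
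\[
\kappa=2p-2.
\]
Whenever [A1] is in force, $\kappa$ has this value.

Let $\gamma_n(\theta)$ be the ABC likelihood of the \emph{Gaussian simulator} $\eta(\z)\sim\mathcal N(b(\theta),V(\theta)/n)$, and let $\Pi^G_\eps$ be its posterior. Define also
\[
g_n(\theta)=\min\big\{1,\ n^{-1/2}+(\|b(\theta)-\eta(\y)\|-\eps)_+\big\},\qquad
r_n(\theta)=n^{1-p}g_n(\theta)^{-p}.
\]
Thus $g_n$ measures the gap between $b(\theta)$ and the acceptance region, and $r_n$ is the order of the chance that a single observation closes this gap. Suprema over $\cS$ are taken over simulators with $L_n(\Theta)>0$.

\begin{theorem}\label{th1}
There are $C,\rho>0$ and $n_0$, depending only on $p,m,M_0,M$ and the norm, such that the following hold for all $n\ge n_0$, every prior, every value of $\eta(\y)$ and every $\eps\ge n^{-1/2}$.
\begin{itemize}
\item[\textbf{(i)}] For every measurable $A\subset\Theta$ with $\gamma_n(\Theta)+r_n(A)\ge n^{-p}$,
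\[
\frac1C\,\frac{\gamma_n(A)+r_n(A)}{\gamma_n(\Theta)+r_n(A)}
\ \le\ \sup_{\cS}\Pi_\eps[A|\eta(\y)]\ \le\
C\,\frac{\gamma_n(A)+r_n(A)}{\gamma_n(\Theta)+r_n(A)}.
\]
If $g_n<1$ on $A$, the lower bound is attained by plain averages.
\item[\textbf{(ii)}] If $\gamma_n(\Theta)\ge n^{-p}$, then every simulator in $\cS$ has $L_n(\Theta)>0$ and
\[
\|\Pi_\eps-\Pi^G_\eps\|_{TV}\le C\big\{n^{-\rho}+r_n(\Theta)/\gamma_n(\Theta)\big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{th1} needs no identifiability, no prior mass condition and no relation between $\eps$ and $\eps^*$. The side condition in (i) holds as soon as $\Pi(A)\ge1/n$.

The theorem also sharpens \eqref{old} in the range considered by FRR. There $\gamma_n(\Theta)\gtrsim u_n^D$. If $\delta_n\to0$ dominates both $\eps_n-\eps^*$ and $\sqrt{\log n/n}$, then (i) bounds the mass of $\{\Delta>\delta_n\}$ by a multiple of $n^{1-p}\delta_n^{-p}u_n^{-D}$. The second term of \eqref{old} is therefore raised to the power $\kappa/p>1$.
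\end{remark}

\subsection{The Concentration Threshold}

To evaluate the integrals in Theorem \ref{th1}, we describe the distance near $\theta^*$. For a symmetric positive-definite matrix $E$ and $h>0$, let $h^E=\exp(E\log h)$.

\medskip
\noindent\textbf{[A2]} The map $b$ is continuous and $\eps^*>0$. There is an interior point $\theta^*$ of $\Theta$ with $\Delta(\theta^*)=0$ such that:
\begin{itemize}
\item[\textbf{(i)}] $\inf_{|\theta-\theta^*|>\delta}\Delta(\theta)>0$ for all $\delta>0$, and $\Pi$ has a density $\pi$ that is positive and continuous at $\theta^*$;
\item[\textbf{(ii)}] for some symmetric positive-definite $E$, as $h\downarrow0$,
\[
\Psi_h(x,w):=\frac{\|b(\theta^*+h^Ex)-b_0+hw\|-\eps^*}{h}\ \longrightarrow\ \Psi(x,w)
\]
locally uniformly on $\R^{k_\theta}\times\R^{k_\eta}$, and $\Psi(x,0)>0$ for $x\ne0$.
\end{itemize}

Under [A2] the prior mass exponent is $D=\mathrm{trace}(E)$, in the sense that $\Pi[\Delta\le t]\asymp t^D$ for small $t$. The next result checks [A2](ii) for piecewise smooth norms, which include the Euclidean, $\ell_1$ and $\ell_\infty$ norms.

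\begin{proposition}\label{prop1}
Let $b$ be $C^2$ near $\theta^*$. Suppose that near $w^*=b(\theta^*)-b_0$ the norm is the maximum of finitely many $C^2$ functions $f_j$, all equal to $\eps^*$ at $w^*$. Let $\lambda_j=\nabla f_j(w^*)$, and let $a_j$ and $H_j$ be the gradient and Hessian of $f_j(b(\cdot)-b_0)$ at $\theta^*$. Assume that $0$ lies in the relative interior of the convex hull of the $a_j$, and that $\Delta(\theta)\gtrsim|\theta-\theta^*|^2$ near $\theta^*$. Then [A2](ii) holds with $E=I$ on $\mathcal V=\mathrm{span}\{a_j\}$, $E=I/2$ on $\mathcal V^\perp$, and
\[
\Psi(x,w)=\max_j\big\{a_j\tr x+\tfrac12x_\perp\tr H_jx_\perp+\lambda_j\tr w\big\},\qquad D=\tfrac12(k_\theta+\dim\mathcal V),
\]
where $x_\perp$ is the projection of $x$ on $\mathcal V^\perp$.
\end{proposition}

The splitting into $\mathcal V$ and $\mathcal V^\perp$ is borrowed from non-smooth optimization \citep{LOS}. Related mixed scalings appear in likelihood-based posteriors at a boundary \citep{BG,Bru}.

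We call the situation with a single $f_j$ the \emph{smooth case}. There $E=I/2$, $D=k_\theta/2$ and $\Psi(x,w)=x\tr Hx/2+\lambda\tr w$, with $H$ positive definite. It contains the setting of Theorem 2 of FRR.

With $V_*=V(\theta^*)$, define
\[
\sigma=\sup_{x,\ |z|\le1}\big\{-\Psi(x,V_*^{1/2}z)\big\},\qquad
c_n=\frac{n(\eps^*-\eps_n)_+^2}{\sigma^2\log n},\qquad
h_n=\max\big\{|\eps_n-\eps^*|,\,n^{-1/2}\big\}.
\]
We have $0<\sigma<\infty$, and $\sigma^2=\lambda\tr V_*\lambda$ in the smooth case.

\begin{theorem}\label{th2}
Assume [A0] and [A2], and let $\eps_n\to\eps^*$. Then
\begin{equation}\label{conc}
\sup_{\cS}\Pi_\eps\big[|\theta-\theta^*|>\delta\,\big|\,\eta(\y)\big]\to0\quad\text{for every }\delta>0
\end{equation}
if and only if $n^{p-1}\gamma_n(\Theta)\to\infty$. If this condition fails, concentration fails for one simulator of plain averages in which the law of $X_1$ does not depend on $n$, $\y$ or $\eps_n$. Moreover:
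\begin{itemize}
\item[\textbf{(i)}] If $D<\kappa$ and $c_n\to c\in[0,\infty]$, then \eqref{conc} holds when $c<\kappa-D$ and fails when $c>\kappa-D$.
\item[\textbf{(ii)}] If $D\ge\kappa$, then \eqref{conc} holds if and only if $n^{\kappa/(2D)}(\eps_n-\eps^*)\to+\infty$.
\item[\textbf{(iii)}] Suppose that $\eps_n\le\eps^*$ and $c_n\to c<\kappa-D$. Put
\[
\zeta=\frac12\ \text{ if }c\le p-2,\qquad \zeta=\frac{\kappa-D-c}{2(p-D)}\ \text{ if }c>p-2.
\]
Then $\sup_{\cS}\Pi_\eps[\Delta(\theta)>n^{-t}|\eta(\y)]$ tends to zero for $0<t<\zeta$. For $t>\zeta$ it exceeds a positive constant with probability tending to one.
\end{itemize}
\end{theorem}

\begin{remark}
The difference $\kappa-D$, which FRR require to be positive, thus determines how far below $\eps^*$ the tolerance may go. The threshold is
\[
\eps^*-\sigma\sqrt{(\kappa-D)\log n/n}.
\]
The second case in (iii) occurs only if $D<p$. In that case the exponent of the rate falls linearly from $1/2$ to $0$ as $c$ runs from $p-2$ to $\kappa-D$.
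\end{remark}

FRR also consider exponential deviations. For averages with exponential tails, the speed at which $\eps_n$ approaches $\eps^*$ is unrestricted.

\begin{proposition}\label{prop2}
Assume [A0]--[A2], with plain averages such that $\sup_\theta\E_\theta e^{|X_1|/M}\le M$. For every $\eps_n\to\eps^*$ and every $M_n\to\infty$,
\[
\Pi_\eps[\Delta(\theta)>M_nh_n|\eta(\y)]\to0.
\]
\end{proposition}

\section{Limiting Shape of the Posterior}

\subsection{Tolerances Near or Above $\eps^*$}

In this range no averaging structure is needed, and we replace [A0] and [A1] by the following condition.

\medskip
\noindent\textbf{[A1$'$]} For some $v_n\to\infty$, $Z_n^0=v_n\{\eta(\y)-b_0\}=O_{P_0}(1)$, and \eqref{dev} holds with $\chi$ integrable and bounded near $\theta^*$. There is a random vector $G$ with a positive density such that $v_n\{\eta(\z)-b(\theta_n)\}$ converges in law to $G$ under $P_{\theta_n}$ whenever $\theta_n\to\theta^*$.

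\begin{theorem}\label{th3}
Assume [A1$'$] and [A2], with $\kappa>D$.
\begin{itemize}
\item[\textbf{(i)}] Suppose that $t_n=v_n(\eps_n-\eps^*)=O_{P_0}(1)$. Then the total variation distance between the posterior of $v_n^E(\theta-\theta^*)$ and the law with density proportional to
\[
x\mapsto\Pr\big[\Psi(x,G-Z_n^0)\le t_n\big]
\]
tends to zero. The probability is over $G$ only.
\item[\textbf{(ii)}] Suppose that $\eps_n\to\eps^*$ and $v_n(\eps_n-\eps^*)\to+\infty$. Then the posterior of $(\eps_n-\eps^*)^{-E}(\theta-\theta^*)$ converges in total variation to the uniform law on $\{x:\Psi(x,0)\le1\}$.
\end{itemize}
\end{theorem}

\begin{remark}
In the smooth case with Gaussian $G$, these are the limits in Theorem 2 of FRR.\footnote{In part (ii) our scaling agrees with the proof in FRR, where the radius is of order $\{\eps_n^2-(\eps^*)^2\}^{1/2}$.} As in that theorem, only the projection of the summaries on $\lambda$ then needs to converge. FRR require $\kappa\ge k_\theta$, whereas we require $\kappa>k_\theta/2$. By Theorem \ref{th2}(ii), part (i) is false in general for $2<\kappa\le D$.

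Theorem \ref{th3} also shows that $\Delta(\theta)$ has exact posterior order $\max\{\eps_n-\eps^*,v_n^{-1}\}$. The best rate available from \eqref{old} is $v_n^{-\kappa/(\kappa+D)}$.
\end{remark}

\subsection{Tolerances Below $\eps^*$}

Far enough below $\eps^*$, the shape depends on the actual tails of the summaries. We describe these by multivariate regular variation.

\medskip
\noindent\textbf{[A3]} The summaries are plain averages, and the law of $X_1$ does not depend on $n$. For each $\theta$ there is a measure $\nu_\theta$ with a positive density on $\R^{k_\eta}\setminus\{0\}$ such that, as $t\to\infty$,
\[
t^pP_\theta[X_1/t\in\cdot\,]\to\nu_\theta\quad\text{weakly on }\{|w|>\delta\},\text{ for all }\delta>0.
\]
The convergence to $\nu_{\theta^*}$ also holds when $t\to\infty$ and $\theta\to\theta^*$ jointly.

\medskip
Student vectors with $p$ degrees of freedom and covariance $V(\theta)$ satisfy [A3]. Put
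\[
c^*=\min\{p-2,\ \kappa-D\}.
\]

\begin{theorem}\label{th4}
Assume [A0]--[A2]. Let $\eps_n\to\bar\eps\in(0,\eps^*]$, $\sqrt n(\eps^*-\eps_n)\to\infty$ and $c_n\to c\in[0,\infty]$. The following limits hold in total variation.
\begin{itemize}
\item[\textbf{(i)}] If $c<c^*$, then $\|\Pi_\eps-\Pi_\eps^G\|_{TV}\to0$. In the smooth case, with $V$ Lipschitz near $\theta^*$, the posterior of $\sqrt{nh_n}(\theta-\theta^*)$ converges to $\mathcal N(0,\sigma^2H^{-1})$.
\item[\textbf{(ii)}] If $c>c^*$, [A3] holds, $\bar\eps=\eps^*$ and $D\le p$, the posterior concentrates on $\theta^*$. For $D<p$, the posterior of $h_n^{-E}(\theta-\theta^*)$ converges to the law with density proportional to
\[
x\mapsto\nu_{\theta^*}\{w:\Psi(x,w)\le-1\}.
\]
In the smooth case this is proportional to $(1+x\tr Hx/2)^{-p}$, a Student density with $2p-k_\theta$ degrees of freedom.
\item[\textbf{(iii)}] If $c>c^*$, [A3] holds, and either $\bar\eps<\eps^*$ or $D>p$, the posterior of $\theta$ converges to the law with density proportional to
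\[
\theta\mapsto\pi(\theta)\,\nu_\theta\{w:\|b(\theta)+w-b_0\|\le\bar\eps\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The value $p-2$ is the classical boundary between Gaussian deviations of a sum and deviations caused by one large term; see \citet{Nag}. The value $\kappa-D$ has a different origin, namely the competition between parameters near $\theta^*$ and parameters far from it. Part (ii) is consistent with Theorem \ref{th2}(i) because [A3] gives every $\theta$ the same tail index, while the simulator that fails in Theorem \ref{th2} has lighter tails near $\theta^*$ than elsewhere.
\end{remark}

\begin{remark}
In the smooth case, the limits in Theorem \ref{th3} and Theorem \ref{th4}(i)--(ii) are all symmetric about the origin. In these regimes an equal-tailed credible interval for a coordinate of $\theta$, at any fixed level, contains the pseudo-true value with probability tending to one.
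\end{remark}

\section{Choosing the Tolerance by Its Acceptance Rate}

We now let $\eps_n$ be the smallest tolerance whose acceptance probability $L_n(\Theta)$ is at least $\alpha_n$. This is the usual quantile rule with $N=\infty$. We take $D<p$, the case in which all the regimes appear.

\begin{corollary}\label{cor}
Assume [A0]--[A2] and $D<p$. Let $\alpha_n=\alpha n^{-a}$, with $\alpha,a>0$.
\begin{itemize}
\item[\textbf{(i)}] If $a<D/2$, Theorem \ref{th3}(ii) applies, with $\eps_n-\eps^*\asymp n^{-a/D}$. If $a=D/2$, Theorem \ref{th3}(i) applies.
\item[\textbf{(ii)}] If $D/2<a<(D+p-2)/2$, Theorem \ref{th4}(i) applies, with $c=2a-D$.
\item[\textbf{(iii)}] If $(D+p-2)/2<a<p-1$ and [A3] holds, Theorem \ref{th4}(ii) applies, and $n^{(p-1-a)/(p-D)}h_n$ tends to a positive constant.
\item[\textbf{(iv)}] If $a=p-1$ and [A3] holds, Theorem \ref{th4}(iii) applies, with $0<\bar\eps<\eps^*$.
\end{itemize}
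\end{corollary}

\begin{remark}
Remark 6 of FRR associates the window $|\eps_n-\eps^*|=O(n^{-1/2})$ with $\alpha_n\asymp n^{-k_\theta/2}$, as in correct models. In the smooth case the window corresponds instead to $\alpha_n\asymp n^{-k_\theta/4}$. At $\alpha_n=n^{-k_\theta/2}$, with $p>2+k_\theta/2$ and $V$ Lipschitz, the misspecified posterior is asymptotically Gaussian, with spread $(n\log n)^{-1/4}$.
\end{remark}

\noindent\textbf{Example 1 (Continued):} Here $H=I$, $\sigma=1$, $D=3$ and $a=3$. For $p=6$, Corollary \ref{cor}(ii) gives $c=3$, so that $nh_n\sim(3n\log n)^{1/2}$. For $p=4.5$, part (iii) gives $h_n\asymp n^{-1/3}$, and $2p-k_\theta=3$. For $p=4$, part (iv) applies. This proves the three claims in the introduction.

The norm matters as well. The $\ell_1$ norm has the same $\theta^*$ and $\eps^*$ in this example, but
\[
E=I,\qquad D=6,\qquad \Psi(x,w)=\sum_{j\le6}|x_j+w_j|-w_7.
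\]
For $p>4$ and $|\eps_n-\eps^*|=O(n^{-1/2})$, Theorem \ref{th3} gives concentration of $\theta$ at rate $n^{-1/2}$, against $n^{-1/4}$ for the Euclidean norm. In exchange, $\kappa-D$ drops from $2p-5$ to $2p-8$.\hfill$\square$

\section{Discussion}

Under misspecification, a smaller tolerance helps only up to a point. Below $\eps^*$, a draw is accepted because its simulated sample is atypical. At first this happens through many small deviations, and the posterior remains near $\theta^*$. Beyond an explicit threshold it can happen through one extreme observation, and the posterior then reflects the tails of the simulator.

Our results below $\eps^*$ assume more structure than Theorem 1 of FRR. The distance is a norm, and the summaries are close to averages of independent terms, uniformly in $\theta$. Dependent data would require a substitute for Lemma \ref{lem1}. We have not identified the shape of the posterior at $c=c^*$, and we have not considered the Monte Carlo error due to finite $N$.

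\begin{thebibliography}{99}
\bibitem[Bahadur(1966)]{Bah} Bahadur, R.~R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37:577--580.
\bibitem[Bernton et~al.(2019)]{BJGR} Bernton, E., Jacob, P.~E., Gerber, M., and Robert, C.~P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81:235--269.
\bibitem[Bochkina and Green(2014)]{BG} Bochkina, N.~A. and Green, P.~J. (2014). The Bernstein--von Mises theorem and nonregular models. \emph{Ann. Statist.}, 42:1850--1878.
\bibitem[Brunel(2026)]{Bru} Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.
\bibitem[Frazier(2020)]{F20} Frazier, D.~T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.
\bibitem[Frazier et~al.(2018)]{FMRR} Frazier, D.~T., Martin, G.~M., Robert, C.~P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105:593--607.
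\bibitem[Frazier, Robert and Rousseau(2020)]{FRR} Frazier, D.~T., Robert, C.~P., and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Stat. Soc. B}, 82:421--444. arXiv:1708.01974.
\bibitem[Fuk and Nagaev(1971)]{FN} Fuk, D.~Kh. and Nagaev, S.~V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.}, 16:643--660.
\bibitem[Hult et~al.(2005)]{HLMS} Hult, H., Lindskog, F., Mikosch, T., and Samorodnitsky, G. (2005). Functional large deviations for multivariate regularly varying random walks. \emph{Ann. Appl. Probab.}, 15:2651--2680.
\bibitem[Lawless et~al.(2023)]{LRRR} Lawless, C., Robert, C.~P., Rousseau, J., and Ryder, R.~J. (2023). Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.
\bibitem[Legramanti et~al.(2025)]{LDA} Legramanti, S., Durante, D., and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Ann. Statist.}, 53. arXiv:2206.06991.
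\bibitem[Lemar\'echal et~al.(2000)]{LOS} Lemar\'echal, C., Oustry, F., and Sagastiz\'abal, C. (2000). The $\mathcal U$-Lagrangian of a convex function. \emph{Trans. Amer. Math. Soc.}, 352:711--729.
\bibitem[Li and Fearnhead(2018)]{LF} Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika}, 105:285--299.
\bibitem[Marin et~al.(2014)]{MPRR} Marin, J.-M., Pillai, N.~S., Robert, C.~P., and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. \emph{J. R. Stat. Soc. B}, 76:833--859.
\bibitem[Nagaev(1979)]{Nag} Nagaev, S.~V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.}, 7:745--789.
\bibitem[Nguyen(2026)]{Ng} Nguyen, H.~D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.
\bibitem[Ridgway(2017)]{Rid} Ridgway, J. (2017). Probably approximate Bayesian computation: nonasymptotic convergence of ABC under misspecification. arXiv:1707.05987.
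\bibitem[Sisson et~al.(2018)]{SFB} Sisson, S.~A., Fan, Y., and Beaumont, M., editors (2018). \emph{Handbook of Approximate Bayesian Computation}. CRC Press.
\bibitem[Zaitsev(1987)]{Zai} Zaitsev, A.~Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S.~N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields}, 74:535--566.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}

The constant $C$ may change from line to line. We fix $C_0\ge1$ such that $|w|/C_0\le\|w\|\le C_0|w|$. Balls in $\R^{k_\eta}$ refer to $\|\cdot\|$.

\subsection*{Proof of Theorem \ref{th1}}

We use the following case of Theorem 1.1 of \citet{Zai}. Let $S$ be a sum of independent centred vectors in $\R^k$, each of Euclidean norm at most $\tau$. Let $G$ be centred Gaussian with the same covariance as $S$. Then, for every Borel set $B$ with Euclidean $\delta$-neighbourhood $B^\delta$,
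\begin{equation}\label{zai}
\Pr[S\in B]\le\Pr[G\in B^\delta]+C_ke^{-\delta/(C_k\tau)},
\end{equation}
and the same holds with $S$ and $G$ exchanged. The constant $C_k$ depends only on $k$.

The next lemma combines \eqref{zai} with truncation in the manner of \citet{FN}. For $\beta>0$ write $L_n=L_n'+L_n''$, where
\[
L_n''(\theta)=P_\theta\Big[\|\eta(\z)-\eta(\y)\|\le\eps,\ \max_i|X_i|>\beta ng_n(\theta)\Big].
\]

\begin{lemma}\label{lem1}
There are $\beta\in(0,1/C_0)$, $\rho>0$, $C$ and $n_0$, depending only on the quantities listed in Theorem \ref{th1}, such that under [A1], for $n\ge n_0$, $\eps\ge n^{-1/2}$ and all $\theta$,
\[
|L_n'(\theta)-\gamma_n(\theta)|\le Cn^{-\rho}\gamma_n(\theta)+Cn^{-2p},\qquad L_n''(\theta)\le Cr_n(\theta).
\]
Moreover, $P_\theta[\|\eta(\z)-b(\theta)\|>u]\le C(\sqrt nu)^{-(2p-2)}$ for $0<u\le1$.
\end{lemma}

\begin{proof}
The bound on $L_n''$ is a union bound. We drop $\theta$ from the notation and put
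\[
\xi_i=X_i/\sqrt n,\qquad Y=\sqrt n\{\eta(\z)-b\},\qquad d=\sqrt ng_n\in[1,\sqrt n].
\]
Acceptance means $Y\in B$, where $B$ is a ball of radius $R=\sqrt n\eps\ge1$ whose points all have norm at least $d-1$. Let $\mathcal E=\{\max_i|\xi_i|\le\beta d\}$ and $\Phi_V=\mathcal N(0,V)$. Then $L_n'=P[Y\in B,\ \mathcal E]$ and $\gamma_n=\Phi_V(B)$. We choose $\beta$ last; the constants $j_0,K,K_1,K_2$ below do not depend on it.

\emph{Step 1: truncation.} Let $3\rho=\min\{(p-2)/(4p),1/6\}$ and $\tau=n^{-3\rho}$. Call an index $i$ large if $|\xi_i|>\tau$, and let $N_*$ be the number of large indices. Then
\[
\E N_*\le\mu:=Mn^{1-p/2}\tau^{-p}\le Mn^{-(p-2)/4}.
\]
With $j_0=\lceil8p/(p-2)\rceil$, it follows that $P[N_*>j_0]\le\mu^{j_0}\le Cn^{-2p}$.

Write $\sum_i\xi_i=T+W$, where $W$ is the sum over the large indices. Condition on these indices and their values, with $N_*\le j_0$. Then $T$ is a sum of $n-N_*$ iid vectors bounded by $\tau$. Integrating the tail bound gives $n\E[|\xi_1|^l;|\xi_1|>\tau]\le C\mu\tau^l$ for $l=1,2$. Since $\xi_1$ is centred, the conditional moments of $T$ satisfy
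\begin{equation}\label{mom}
|\E T|\le C\tau,\qquad \E|T|^2\le C,\qquad \mathrm{Var}(JT)=V+O(\tau).
\end{equation}
By Bernstein's inequality there is $K$ such that $|T|\le K\sqrt{\log n}$ except with probability $Cn^{-2p}$.

On $\mathcal E\cap\{N_*\le j_0\}$ we have $|W|\le j_0\beta d$. Require $j_0\beta\le\min\{1/(2M),1/(8C_0)\}$. For large $n$, the bounds on $T$ and $W$ then give $|\bar X|\le1/M$. By [A1], outside an event of probability $Cn^{-2p}$, the event $\mathcal E$ therefore implies $N_*\le j_0$, $|T|\le K\sqrt{\log n}$, and
\begin{equation}\label{lin}
|Y-J(T+W)|\le M\big(n^{-1/2}|T+W|^2+n^{-1/6}\big),\qquad \|Y\|\le2C_0|T|+d/4+C_0.
\end{equation}
The second inequality follows from the first because $Mn^{-1/2}|T+W|\le1$.

\emph{Step 2: distant balls.} Choose $K_1\ge8C_0K$ so large that $\Phi_V\{\|w\|\ge K_1\sqrt{\log n}-1\}\le Cn^{-2p}$. If $d\ge K_1\sqrt{\log n}$, then \eqref{lin} gives $\|Y\|\le d/2+C_0<d-1$, which rules out acceptance. Hence $L_n'$ and $\gamma_n$ are both at most $Cn^{-2p}$.

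\emph{Step 3: nearby balls.} Let $d<K_1\sqrt{\log n}$. The first bound in \eqref{lin} is now $O(n^{-1/6})$. Apply \eqref{zai} conditionally to $J(T-\E T)$, with $\delta=\sqrt\tau$. By \eqref{mom}, the resulting Gaussian vector can be coupled with one of law $\Phi_V$, through the square roots of the covariances, so that they differ by at most $\sqrt\tau$ except with probability $Ce^{-1/(C\tau)}$. Let $B^\pm$ be the balls concentric with $B$ of radii $R\pm C\sqrt\tau$. We separate $N_*=0$ from $1\le N_*\le j_0$, and note that $\{N_*=0\}\subset\mathcal E$ once $\tau\le\beta$. This gives
\begin{equation}\label{sand}
(1-\mu)\Phi_V(B^-)-Cn^{-2p}\le L_n'\le\Phi_V(B^+)+\mu\sup_{\|w\|\le C_0j_0\beta d}\Phi_V(B^+-w)+Cn^{-2p}.
\end{equation}

It remains to compare Gaussian measures of balls. Let $B_1,B_2$ have centres $w_1,w_2$ and radii $R_1,R_2$, with $\|w_1-w_2\|+|R_1-R_2|\le\delta\le\sqrt{\log n}$. The map $u\mapsto w_2+(R_2/R_1)(u-w_1)$ sends $B_1$ onto $B_2$ and moves each point of $B_1$ by at most $\delta$. Outside a set of $\Phi_V$-measure $n^{-2p}$ we have $|u|\le C\sqrt{\log n}$, and there such a move changes the log density by at most $K_2\delta\sqrt{\log n}$. A change of variables yields
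\[
\Phi_V(B_1)\le(R_1/R_2)^{k_\eta}e^{K_2\delta\sqrt{\log n}}\,\Phi_V(B_2)+n^{-2p}.
\]
Since $R\ge1$ and $\sqrt{\tau\log n}=O(n^{-\rho})$, it follows that $\Phi_V(B^\pm)=\{1+O(n^{-\rho})\}\gamma_n+O(n^{-2p})$.

Finally, take $\beta$ so small that $C_0j_0K_1\beta\le\min\{1/2,(p-2)/(8K_2)\}$. The middle term on the right of \eqref{sand} is then at most
\[
C\mu n^{(p-2)/8}\gamma_n+Cn^{-2p}\le Cn^{-\rho}\gamma_n+Cn^{-2p}.
\]
This proves the bound on $L_n'$.

\emph{Step 4: deviations.} We may assume $\sqrt nu\ge4C_0$. Repeat Step 1 with $d=\sqrt nu$. Outside an event of probability $Cn^{1-p}u^{-p}$, the inequality $\|Y\|>d$ forces $d/(4C_0)<|T|\le K\sqrt{\log n}$. By Bernstein's inequality this has probability at most $Ce^{-d^2/C}$. As $u\le1$ and $p<2p-2$, both bounds are at most $Cd^{-(2p-2)}$.
\end{proof}

\begin{proof}[Proof of the theorem]
Since $r_n\ge n^{1-p}$, Lemma \ref{lem1} gives, for some $C_1\ge1$,
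\begin{equation}\label{two}
\gamma_n/2-Cn^{-2p}\le L_n\le C_1(\gamma_n+r_n),\qquad |L_n-\gamma_n|\le Cn^{-\rho}\gamma_n+Cr_n.
\end{equation}
Part (ii) follows, because the total variation distance is at most $2\int|L_n-\gamma_n|\,d\Pi/\gamma_n(\Theta)$.

For the upper bound in (i), put $Q=C_1\{\gamma_n(A)+r_n(A)\}$. Then $\Pi_\eps[A|\eta(\y)]\le Q/\{Q+L_n(A^c)\}$. By \eqref{two} and the side condition,
\[
Q+L_n(A^c)\ge\tfrac12\{\gamma_n(\Theta)+r_n(A)\}-Cn^{-2p}\ge\tfrac14\{\gamma_n(\Theta)+r_n(A)\}.
\]

For the lower bound, it suffices to build a simulator in $\cS$ with $L_n=\gamma_n$ off $A$ and $L_n\ge(\gamma_n+r_n)/C$ on $A$. Use the Gaussian simulator when $\theta\notin A$ or $\gamma_n(\theta)\ge r_n(\theta)$. For any other $\theta$, put $q=(ng_n)^{-p}$. Given a vector $w$ with $|w|\le2C_0ng_n$, let
\[
X_i=G_i+\omega_iw,\qquad G_i\sim\mathcal N(0,V-qww\tr),
\]
where $\omega_i$ is independent of $G_i$, equals $1$ and $-1$ with probability $q/2$ each, and equals $0$ otherwise. Since $q|w|^2\le Cn^{1-p/2}$, this is well defined for large $n$. The covariance of $X_i$ is $V$, and $\E|X_i|^p$ is bounded in terms of $p,m,M_0$ and $C_0$, so the tail bound in [A1] holds.

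Let $\mathcal F$ be the event that one $\omega_i$ equals $1$, the others vanish, and $\|\bar G\|\le n^{-1/2}$. As $nq\le n^{1-p/2}$, it has probability at least $nq/C=r_n/C$. We now choose $w$ so that $\mathcal F$ implies acceptance.

If $g_n<1$, the acceptance region contains a ball of radius $n^{-1/2}$ centred within distance $g_n$ of $b(\theta)$, on the segment from $b(\theta)$ to $\eta(\y)$. Take the nearest such centre, write it as $b(\theta)+w/n$, and set $\eta(\z)=b(\theta)+\bar X$.

If $g_n=1$, fix $w$ with $|w|=2n$. Set $\eta(\z)=b(\theta)+\bar X$ when $|\bar X|\le1$, and $\eta(\z)=\eta(\y)$ otherwise, as [A1] permits.

In both cases $L_n\ge r_n/C\ge(\gamma_n+r_n)/(2C)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop1}}
\begin{proof}
We have $h^Ex=h(x-x_\perp)+\sqrt h\,x_\perp$ and $a_j\tr x_\perp=0$. By Taylor's formula, locally uniformly,
\[
f_j\big(b(\theta^*+h^Ex)-b_0+hw\big)=\eps^*+h\big\{a_j\tr x+\tfrac12x_\perp\tr H_jx_\perp+\lambda_j\tr w\big\}+o(h).
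\]
Taking the maximum over $j$ gives $\Psi$. Quadratic growth gives $\Psi(x,0)\gtrsim|x_\perp|^2$. If $x_\perp=0$ and $x\ne0$, the condition on the relative interior gives $\max_ja_j\tr x>0$.
\end{proof}

\subsection*{Preliminaries for the Asymptotic Results}

The posterior depends on the data only through $(Z_n^0,\eps_n)$. By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence along which we may take $Z_n^0$ to converge almost surely, together with the quantities assumed to be tight or convergent. We therefore treat non-random sequences with $Z_n^0\to z_0$. Unless stated otherwise, constants may now depend on the sequence. We write $s_n=\sqrt nh_n$.

Let $\psi(x)=\Psi(x,0)$ and $e=\{b(\theta^*)-b_0\}/\eps^*$. The function $\Psi$ is continuous, is $1$-Lipschitz in $w$ for $\|\cdot\|$, and satisfies
\begin{equation}\label{hom}
\Psi(t^Ex,tw)=t\Psi(x,w)\quad(t>0),\qquad \Psi(x,w+te)=\Psi(x,w)+t\quad(t\in\R).
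\end{equation}
The first identity holds because $\Psi_h(t^Ex,tw)=t\Psi_{th}(x,w)$. For the second, the vector $u_h=b(\theta^*+h^Ex)-b_0+hw$ satisfies $u_h/\|u_h\|\to e$, so that $\|u_h+hte\|=\|u_h\|+ht+o(h)$. It follows that the level sets of $\Psi(x,\cdot)$ are Lebesgue null. Also $\Psi(x,w)\ge-\|w\|$ and $\Psi(0,-e)=-1$, which gives $0<\sigma<\infty$.

Every $u\ne0$ can be written as $t^Ex$ with $|x|=1$, and $t\to0$ as $u\to0$. Hence $\Delta(\theta^*+u)/\psi(u)=\Psi_t(x,0)/\psi(x)\to1$ as $u\to0$. The sets $\{\psi\le t\}=t^E\{\psi\le1\}$ are compact, with volume proportional to $t^D$. With [A2](i), this gives
\begin{equation}\label{mass}
\Pi[\Delta\le t]\sim\pi(\theta^*)\,\mathrm{Vol}\{\psi\le1\}\,t^D\quad\text{as }t\downarrow0.
\end{equation}
It also shows that $(1+\psi)^{-s}$ is Lebesgue integrable if and only if $s>D$. We fix a Euclidean ball $U$ around $\theta^*$, with $\Pi(U^c)>0$, on which $\pi$ is bounded and $\psi(\theta-\theta^*)/2\le\Delta(\theta)\le1$.

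\begin{lemma}\label{lem2}
Assume [A0] and [A2], and let $\eps_n\to\eps^*$.
\begin{itemize}
\item[(a)] For $t\ge Ch_n$, we have $\gamma_n(\{\Delta>t\})\le Ct^De^{-nt^2/C}$.
\item[(b)] If $\sqrt n(\eps_n-\eps^*)$ is bounded below, then $\gamma_n(\Theta)\asymp h_n^D$.
\item[(c)] If $\sqrt n(\eps_n-\eps^*)\to-\infty$, then $h_n^{-D}\gamma_n(\Theta)$ and $\sup_\theta\gamma_n(\theta)$ are both of the form $\exp\{-(1+o(1))s_n^2/(2\sigma^2)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Acceptance forces $\|\eta(\z)-b(\theta)\|\ge\Delta(\theta)-Ch_n$. Thus $\gamma_n(\theta)\le Ce^{-n\Delta(\theta)^2/C}$ once $\Delta(\theta)/h_n$ is large enough. Sum over the shells $\{2^jt<\Delta\le2^{j+1}t\}$, using \eqref{mass} and $nt^2\ge1$.

(b) The upper bound follows from (a) and \eqref{mass}. If $\Delta(\theta)\le h_n$, the acceptance region contains a ball of radius $n^{-1/2}$ centred within $Cn^{-1/2}$ of $b(\theta)$. Hence $\gamma_n(\theta)\ge1/C$ on this set, which gives the lower bound.

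(c) For a large constant $K$, the set $\{\Delta>Kh_n\}$ is negligible by (a) and its proof. On its complement $\theta=\theta^*+h_n^Ex$ with $x$ bounded. For $Z$ standard normal,
\[
\gamma_n(\theta)=\Pr\Big[\Psi_{h_n}\big(x,\{V(\theta)^{1/2}Z-Z_n^0\}/s_n\big)\le-1\Big].
\]
As a function of $x$ and $z=Z/s_n$, the left side of this inequality converges locally uniformly to $\Psi(x,V_*^{1/2}z)$, which is at least $-\sigma|z|$ by \eqref{hom}. Fix $\delta\in(0,1)$. For large $n$ we obtain $\gamma_n(\theta)\le\Pr[|Z|>(1-\delta)s_n/\sigma]$, and the upper bounds follow.

Conversely, by \eqref{hom} and the definition of $\sigma$, there is $(x_1,z_1)$ with $|z_1|<(1+\delta)/\sigma$ and $\Psi(x_1,V_*^{1/2}z_1)<-1$. Acceptance then occurs, for large $n$, on a fixed neighbourhood of $(x_1,z_1)$. Hence $\gamma_n(\theta)\ge\exp\{-(1+2\delta)^2s_n^2/(2\sigma^2)\}$ on a set of prior mass at least $h_n^D/C$. Let $\delta\downarrow0$.
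\end{proof}

The next lemma is a form of the single large jump principle; see \citet{HLMS}. We include a proof because the law of $X_1$ varies with $n$ in part (b).

\begin{lemma}\label{lem3}
Assume [A0]--[A3].
\begin{itemize}
\item[(a)] If $\eps_n\to\bar\eps$ with $0<\bar\eps<\|b(\theta)-b_0\|$, then
$n^{p-1}L_n''(\theta)\to\nu_\theta\{w:\|b(\theta)+w-b_0\|\le\bar\eps\}$.
\item[(b)] If $\eps_n=\eps^*-h_n$, $h_n\to0$ and $s_n\to\infty$, then for every $x$,
\[
n^{p-1}h_n^pL_n''(\theta^*+h_n^Ex)\to\nu_{\theta^*}\{w:\Psi(x,w)\le-1\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In (a), let $t_n=n$ and $F_n(w)=\|b(\theta)+w-\eta(\y)\|-\eps_n$. In (b), let $t_n=nh_n$ and $F_n(w)=\Psi_{h_n}(x,w-Z_n^0/s_n)+1$. Write $\nu$ for the relevant limit measure.

Acceptance means $F_n(\sum_iX_i/t_n)\le0$. The $F_n$ converge locally uniformly to a function $F$ that is $1$-Lipschitz for $\|\cdot\|$ and has a Lebesgue null zero set. Also $\ell_n=\beta ng_n/t_n$ tends to some $\ell\in(0,\beta F(0)]$. Since $\beta<1/C_0$, we have $\{F\le0\}\subset\{|w|>\ell\}$.

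Put $S_n=\sum_{i\ge2}X_i/t_n$. By Bonferroni's inequalities,
\[
L_n''=nP\big[|X_1|>\ell_nt_n,\ F_n(X_1/t_n+S_n)\le0\big]+O(n^2t_n^{-2p}).
\]
As $t_n/\sqrt n\to\infty$, the error is $o(nt_n^{-p})$, and $S_n\to0$ in probability by Chebyshev's inequality. The event $\{|X_1|>\ell_nt_n\}$ is independent of $S_n$ and has probability $t_n^{-p}(\nu\{|w|>\ell\}+o(1))$. Given this event, $X_1/t_n+S_n$ converges in law to the normalized restriction of $\nu$ to $\{|w|>\ell\}$. The extended continuous mapping theorem now gives $L_n''=nt_n^{-p}(\nu\{F\le0\}+o(1))$.
\end{proof}

We record two consequences for $\eps_n\le\eps^*$. First, if $c_n\to c<\infty$, then Lemma \ref{lem2}, applied along subsequences, gives
\begin{equation}\label{gam}
\gamma_n(\Theta)=n^{-(D+c)/2+o(1)},\qquad \sup_\theta\gamma_n(\theta)\le n^{-c/2+o(1)}.
\end{equation}
Second, [A0] gives, uniformly in $\theta$,
\begin{equation}\label{gap}
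g_n(\theta)\asymp\min\{1,\ h_n+\Delta(\theta)\}.
\end{equation}
When $c<\infty$ we have $h_n=n^{-1/2+o(1)}$. Summing over dyadic shells with \eqref{mass} then yields, for $0<t<1/2$,
\begin{equation}\label{rr}
r_n(\{\Delta>n^{-t}\})=n^{1-p+t(p-D)_++o(1)},\qquad r_n(\Theta)=n^{1-p+(p-D)_+/2+o(1)}.
\end{equation}

\subsection*{Proof of Theorem \ref{th2}}
\begin{proof}
For $A=\{|\theta-\theta^*|>\delta\}$, [A2](i) gives $\gamma_n(A)\le Ce^{-n/C}$ and $r_n(A)\le Cn^{1-p}$. If $n^{p-1}\gamma_n(\Theta)\to\infty$, then \eqref{conc} follows from Theorem \ref{th1}.

Conversely, take plain averages with covariance $V(\theta)$ that are Gaussian for $\theta\in U$ and Student with $p$ degrees of freedom for $\theta\notin U$. Off $U$ this simulator agrees with one satisfying [A3]. By Lemma \ref{lem3}(a) and Fatou's lemma, $L_n(U^c)\ge n^{1-p}/C$ for large $n$, with $C$ independent of the sequence $(Z_n^0,\eps_n)$. Since $L_n(U)\le\gamma_n(\Theta)$, with probability tending to one
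\[
\Pi_\eps[U^c|\eta(\y)]\ge\big\{1+Cn^{p-1}\gamma_n(\Theta)\big\}^{-1}.
\]
So concentration for this simulator forces $n^{p-1}\gamma_n(\Theta)\to\infty$.

(i) Since $n^{p-1}=n^{\kappa/2}$, the claim follows from \eqref{gam}. Tolerances above $\eps^*$, and the case $c=\infty$, are covered because $\gamma_n$ increases with $\eps$.

(ii) By Lemma \ref{lem2}(b) and monotonicity, $\gamma_n(\Theta)\le C\max\{\eps_n-\eps^*,n^{-1/2}\}^D$, with a matching lower bound when $\eps_n\ge\eps^*$. The claim follows because $n^{(\kappa-D)/2}\le1$.

(iii) Let $A=\{\Delta>n^{-t}\}$ with $0<t<1/2$. By Lemma \ref{lem2}(a), $\gamma_n(A)$ is smaller than any power of $1/n$. By \eqref{gam} and \eqref{rr},
\[
r_n(A)/\gamma_n(\Theta)=n^{t(p-D)_+-(\kappa-D-c)/2+o(1)}.
\]
This tends to $0$ if $t<\zeta$, and to $\infty$ if $\zeta<t<1/2$. Since $A$ grows with $t$, Theorem \ref{th1}(i) settles every case except $t>\zeta=1/2$. In that case \eqref{mass} and \eqref{gam} give
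\[
\gamma_n(\{\Delta\le n^{-t}\})\le n^{-tD-c/2+o(1)}=o(\gamma_n(\Theta)),
\]
so the Gaussian simulator gives $\{\Delta>n^{-t}\}$ a posterior mass tending to one.
\end{proof}

\subsection*{Proof of Proposition \ref{prop2}}
\begin{proof}
Bernstein's inequality gives $P_\theta[\|\bar X\|>u]\le C\exp\{-n\min(u,1)^2/C\}$. As in Lemma \ref{lem2}(a), for large $K$,
\[
L_n(\{\Delta>Kh_n\})\le C(Kh_n)^De^{-K^2s_n^2/C}+Ce^{-n/C}.
\]
If $\Delta(\theta)\le h_n$, acceptance occurs whenever $\bar X$ lies in a certain ball $B$ of radius $h_n$, centred within $Ch_n$ of the origin. Split the sample into $\lfloor s_n^2\rfloor$ blocks of nearly equal size. These sizes are of order $h_n^{-2}\to\infty$. By the central limit theorem, which is uniform here because third moments are bounded, each block average lies in $B$ with probability at least $1/C$. As $B$ is convex, $L_n(\theta)\ge e^{-Cs_n^2}$. Hence $L_n(\Theta)\ge h_n^De^{-Cs_n^2}/C$.

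Since $1\le s_n^2=o(n)$, the posterior mass of $\{\Delta>Kh_n\}$ is at most $CK^De^{C-K^2/C}+o(1)$ for large $K$. Let $K\to\infty$.
\end{proof}

\subsection*{Proof of Theorem \ref{th3}}
\begin{proof}
Let $h=v_n^{-1}$ in (i), where we may assume $t_n\to t$, and let $h=\eps_n-\eps^*$ in (ii). For $\theta=\theta^*+h^Ex$ and $Z_n=v_n\{\eta(\z)-b(\theta)\}$,
\[
L_n(\theta)=P_\theta\Big[\Psi_h\big(x,(Z_n-Z_n^0)/(v_nh)\big)\le(\eps_n-\eps^*)/h\Big].
\]
In (i) this tends to $\Pr[\Psi(x,G-z_0)\le t]$, because the level sets of $\Psi(x,\cdot)$ are null. The limit is positive by \eqref{hom}. In (ii) it tends to the indicator of $\{\psi\le1\}$, except on the null set $\{\psi=1\}$.

Acceptance forces $\|\eta(\z)-b(\theta)\|\ge\Delta(\theta)-Ch$. Shrink $U$ so that $\chi$ is bounded and $\Delta\le u_0$ on it. For $\theta\in U$ we have $\Delta(\theta)\ge h\psi(x)/2$. As $v_nh\ge1$, \eqref{dev} gives $L_n(\theta)\le C\{1+\psi(x)\}^{-\kappa}$, which is integrable. It also gives $L_n(U^c)\le Cv_n^{-\kappa}=o(h^D)$.

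The map $x\mapsto\theta$ has Jacobian $h^D$. By dominated convergence, $x\mapsto\pi(\theta)L_n(\theta)$ converges in $L^1$ to $\pi(\theta^*)$ times the limit found above. Normalizing gives convergence in total variation.

In (i) it remains to compare this limit with the function $\Pr[\Psi(x,G-Z_n^0)\le t_n]$. That function has the same pointwise limit. It also obeys the same integrable bound, since $\Pr[\|G\|>u]\le Cu^{-\kappa}$ by the portmanteau theorem. It therefore has the same $L^1$ limit.
\end{proof}

\subsection*{Proof of Theorem \ref{th4}}
\begin{proof}
(i) By \eqref{rr}, $r_n(\Theta)=n^{-(D+c^*)/2+o(1)}$, which is $o(\gamma_n(\Theta))$ by \eqref{gam}. The first claim follows from Theorem \ref{th1}(ii).

In the smooth case, Lemma \ref{lem2} lets us restrict $\Pi_\eps^G$ to $\{\Delta\le Kh_n\}$, for a large constant $K$. On this set $|\theta-\theta^*|\le n^{-1/5}$ for large $n$. Uniformly for such $\theta$ and for $|z|\le\log n$, Taylor's formula gives
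\[
\sqrt n\big(\|b(\theta)+n^{-1/2}V(\theta)^{1/2}z-\eta(\y)\|-\eps^*\big)=\sqrt n\Delta(\theta)+\lambda\tr(V_*^{1/2}z-Z_n^0)+O(n^{-1/6}).
\]
Let $\bar\Phi$ be the standard normal tail function, and put $t_n=(s_n-\lambda\tr Z_n^0)/\sigma\sim s_n/\sigma$. Then, uniformly,
\[
\gamma_n(\theta)=\{1+o(1)\}\,\bar\Phi\big(t_n+\sqrt n\Delta(\theta)/\sigma\big).
\]
Indeed, the argument of $\bar\Phi$ is $O(\sqrt{\log n})$, so the error $O(n^{-1/6})$ and the event $|Z|>\log n$ are both negligible in relative terms.

For $t,u\ge0$ we have $\bar\Phi(t+u)/\bar\Phi(t)\le e^{-tu}$, with asymptotic equality if $t\to\infty$ and $tu$ is bounded. At $\theta=\theta^*+x/\sqrt{nh_n}$, the product $t_n\sqrt n\Delta(\theta)/\sigma$ tends to $x\tr Hx/(2\sigma^2)$. It is at least $|x|^2/C$ on $\{\Delta\le Kh_n\}$, and each fixed $x$ eventually falls in this set because $s_n\to\infty$. Dominated convergence gives the normal limit.

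(ii) Here $c^*=p-2$. Suppose first that $D<p$. By Lemmas \ref{lem1} and \ref{lem2}(c),
\[
\frac{L_n'(\Theta)}{n^{1-p}h_n^{D-p}}\le2n^{p/2-1}s_n^p\,e^{-(1+o(1))s_n^2/(2\sigma^2)}+o(1)=2n^{\{p-2-(1+o(1))c_n\}/2}+o(1)\to0.
\]
By Lemma \ref{lem1} and \eqref{gap}, $L_n''(U^c)\le Cn^{1-p}=o(n^{1-p}h_n^{D-p})$, and on $U$
\[
n^{p-1}h_n^pL_n''(\theta^*+h_n^Ex)\le C\{1+\psi(x)\}^{-p}.
\]
Lemma \ref{lem3}(b) and dominated convergence give the limit. The Student form follows from the scaling relation $\nu_{\theta^*}(tB)=t^{-p}\nu_{\theta^*}(B)$, applied to the half-space $B=\{\lambda\tr w\le-1\}$.

Now let $D=p$. By \eqref{hom}, the set $\{w:\Psi(x,w)\le-1\}$ contains the dilation of $\{w:\|w+2e\|\le1\}$ by the factor $1+\psi(x)$. Its $\nu_{\theta^*}$-measure is therefore at least $\{1+\psi(x)\}^{-p}/C$, which is not integrable. By Lemma \ref{lem3}(b) and Fatou's lemma, $n^{p-1}L_n(\Theta)\to\infty$. On the other hand, \eqref{two} gives $L_n(\{|\theta-\theta^*|>\delta\})\le Cn^{1-p}$. This proves concentration.

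(iii) If $\bar\eps<\eps^*$, then $\gamma_n\le Ce^{-n/C}$. Otherwise $c^*=\kappa-D$, and Lemma \ref{lem2}(c) gives $\gamma_n(\Theta)=n^{-\{D+(1+o(1))c_n\}/2}$. In both cases $L_n'(\Theta)=o(n^{1-p})$.

By Lemma \ref{lem1} and \eqref{gap}, $n^{p-1}L_n''\le C\min\{1,h_n+\Delta\}^{-p}$. This is bounded if $\bar\eps<\eps^*$. If $D>p$, it is at most $C\min\{1,\Delta\}^{-p}$, which is $\Pi$-integrable by \eqref{mass}. Lemma \ref{lem3}(a) and dominated convergence complete the proof.
\end{proof}

\subsection*{Proof of Corollary \ref{cor}}
\begin{proof}
By Lemma \ref{lem1} and Lyapunov's theorem, [A1$'$] holds with $v_n=\sqrt n$, $G\sim\mathcal N(0,V_*)$ and $\kappa>p>D$. The two preceding proofs, together with \eqref{two} and \eqref{gam}, give the following acceptance probabilities. The last two rows use [A3].
\[
\begin{array}{lll}
\text{tolerance}&\text{range}&L_n(\Theta)\\ \hline
\eps^*+h&n^{-1/2}\ll h\ll1&\{A_1+o(1)\}\,h^D\\
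\eps^*+t/\sqrt n&t\in\R&\{I_1(t)+o(1)\}\,n^{-D/2}\\
\eps^*-\sigma\sqrt{c\log n/n}&0<c<p-2&n^{-(D+c)/2+o(1)}\\
\eps^*-h&\sqrt{\log n/n}\ll h\ll1&\{A_2+o(1)\}\,n^{1-p}h^{D-p}\\
\eps&0<\eps<\eps^*&\{I_2(\eps)+o(1)\}\,n^{1-p}
\end{array}
\]
Here $A_1$ and $A_2$ are positive constants that do not depend on $z_0$, and
\[
I_1(t)=\pi(\theta^*)\int\Pr[\Psi(x,G-z_0)\le t]\,dx,\qquad I_2(\eps)=\int\nu_\theta\{w:\|b(\theta)+w-b_0\|\le\eps\}\,d\Pi(\theta).
\]
The function $I_1$ is finite and increases from $0$ to $\infty$. The function $I_2$ is finite and strictly increasing, with $I_2(0+)=0$. It is also unbounded: otherwise a diagonal argument would give $h\to0$, arbitrarily slowly, with $n^{p-1}L_n(\Theta)$ bounded, contrary to the fourth row.

Since $L_n(\Theta)$ is non-decreasing in the tolerance, each claim follows by bracketing $\alpha_n$ between two entries of the appropriate row. In (iv), $\bar\eps=\inf\{\eps:I_2(\eps)\ge\alpha\}$.
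\end{proof}

\end{document}
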